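# Superlinear and linear rates of rank-based direct search on smooth nondegenerate constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct search with a progressive barrier only needs to know which visited points are feasible and how they rank by objective value and by constraint violation. This work studies how fast such rank-based algorithms can converge. The problems have $n\ge2$ variables, Lipschitz Hessians and a unique solution, which is nondegenerate and interior to a compact convex domain. Comparisons are exact, the violation is the usual sum of squares, and only evaluations are counted.

Let $m$ be the number of active constraints. A single rank-based instance of Adaptive Direct Search with a Progressive Barrier (ADS-PB), using a sequential non-opportunistic search, obtains $B\to\infty$ correct bits within

- $(n+o(1))B/\log_2B$ evaluations if $m=0$ or $m=n$,
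- $O(B/\log B)$ evaluations if $2\le m<n$,
- $(1+o(1))B$ evaluations if $m=1$.

Convergence is therefore superlinear whenever $m\ne1$. On almost every member of an explicit family of small perturbations of any such problem, no rank-based algorithm improves the first count or the order of the second. The third is also optimal if the inactive constraints hold throughout the domain. On the same problems, the extreme barrier needs at least $(n-o(1))B$ evaluations when $m\ge1$, and mesh adaptive direct search with standard mesh updates needs $\Omega(B)$ iterations.

**Keywords.** Derivative-free optimization; Adaptive direct search; Progressive barrier; Rank-based algorithms; Superlinear convergence.

**AMS subject classifications.** 90C30, 90C56, 90C60.

## 1 Introduction

Direct search methods are often characterized by their reliance on the ranks of function values rather than on the values themselves [12]. This makes them insensitive to any strictly increasing distortion of the objective, even a discontinuous one. Their known rates of convergence on smooth problems, however, are at best linear. This work asks whether that limit is real for the blackbox problem

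$$\min_{x\in\Omega}f(x),\qquad \Omega=\{x\in X: c_j(x)\le0\text{ for all }j\in J\},\tag{1}$$

where $X\subset\mathbb R^n$ is known and $J$ is finite. The constraints are relaxable and quantifiable. One evaluation at $x\in X$ yields $f(x)$ and the violation

$$h(x)=\sum_{j\in J}\max(0,c_j(x))^2.$$

### 1.1 Motivation

Audet, Denorme, Diouane, Le Digabel and Tribes [1] introduced ADS-PB by combining their mesh-free framework [2] with the Progressive Barrier (PB) of [4]. Their method drops two features of the original Mesh Adaptive Direct Search (MADS) [3]: the mesh, and the extreme barrier, which rejects infeasible points. They support the design with an example and with experiments. They leave open which search strategies become possible without a mesh, and what such strategies can achieve in theory.

With numerical function values, superlinear convergence without derivatives is classical [5, 13]. With comparisons alone, linear rates are known for pattern search [6] and for line search methods [10]. The direction of a gradient can also be recovered from comparisons, at a cost proportional to the number of bits sought [11, 15].

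The closest earlier work is that of Teytaud and Gelly [14], continued in [8]. They showed by counting that convergence is at most linear in the number of *comparisons*. They also noted that full rankings leave room for faster convergence in the number of *evaluations*, and obtained it on objective functions built for that purpose. No rank-based method appears to have been shown superlinear on smooth strongly convex functions, and the effect of constraints appears not to have been studied.

### 1.2 Contributions

This work shows that visited points can serve as a reusable ruler, against which each new evaluation reveals an unbounded number of bits. The table gives the resulting number of evaluations needed to come within $2^{-B}$ of the solution. It concerns smooth nondegenerate problems (Assumption 1) with $n\ge2$ and exact comparisons. Factors $1+o(1)$ are omitted, and all logarithms in this work are in base two.

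| Active constraints | Rank-based ADS-PB, at most | Any rank-based algorithm, at least | Extreme barrier, at least |
|---|---|---|---|
| $m=0$ | $nB/\log B$ | $nB/\log B$ | – |
| $m=1$ | $B$ | $B$ | $nB$ |
| $2\le m<n$ | $5n^3B/\log B$ | $nB/\log B$ | $nB$ |
| $m=n$ | $nB/\log B$ | $nB/\log B$ | $nB$ |

The upper bounds (Theorem 3.4) hold for one algorithm on every such problem. Its search is sequential and non-opportunistic, and computations between evaluations are not charged.

The lower bounds (Theorem 4.2) allow randomization, and hold for almost every member of a family of small affine perturbations of any such problem. The lower bound $B$ for $m=1$ assumes that the inactive constraints hold throughout $X$. On the same problems, MADS with standard mesh updates needs $\Omega(B)$ iterations, whatever its search step.

These results give a precise meaning to both design choices of ADS-PB. With two or more active constraints, superlinear convergence is attainable, and restoring either the mesh or the extreme barrier destroys it. With one active constraint, the PB saves a factor of at least $n$ over the extreme barrier, and the asymptotic cost per bit does not depend on the dimension.

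### 1.3 Outline

Section 2 defines the algorithms and problems considered and gives a toy example. Section 3 builds the search step and analyzes it. Section 4 proves the lower bounds, and Section 5 discusses limitations.

## 2 The rank-based setting

### 2.1 Algorithms and their cost

**Definition 1.** A *rank-based algorithm* evaluates points $x_1,x_2,\ldots\in X$. The point $x_{t+1}$ is a measurable function of a random seed and of the signs of

$$f(x_i)-f(x_j),\qquad h(x_i)-h(x_j),\qquad h(x_i),\qquad i,j\le t.$$

An *extreme barrier algorithm* may know $f$ completely, but learns about the constraints only whether each $x_i$ belongs to $\Omega$.

For a problem with solution $x^*$, set

$$N(B)=\inf\{t:\|x_t-x^*\|\le2^{-B}\},\qquad \psi(B)=\frac B{\log B}.$$

Let $N_{\rm F}(B)\ge N(B)$ be defined in the same way with the added requirement $x_t\in\Omega$. Upper bounds are proved for $N_{\rm F}$, and lower bounds for $N$.

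Three properties of ADS-PB [1, Algorithm 2] are used.

- Its search step may evaluate any finite subset of $X$. Here this set is generated one point at a time and is evaluated in full.
- Its poll step has at most two centers. With $2n$ directions per center, chosen without reference to function values, it costs at most $4n$ evaluations. Points outside $X$ are not evaluated.
- Its incumbents, barrier threshold and size parameters are managed using only the visited points and the signs in Definition 1.

ADS-PB is therefore rank-based as soon as its search step is.

### 2.2 Regular problems

Throughout, $n\ge2$ and $X$ is compact and convex with nonempty interior.

**Assumption 1.** The functions $f$ and $c_j$ have Lipschitz Hessians on $X$. Problem (1) has a unique global minimizer $x^*$, which is interior to $X$. With $A=\{j:c_j(x^*)=0\}$:

- the gradients $\nabla c_j(x^*)$, $j\in A$, are linearly independent;
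- their Lagrange multipliers $\lambda_j$ are positive;
- the Hessian of $\mathcal L=f+\sum_{j\in A}\lambda_jc_j$ at $x^*$ is positive definite on the orthogonal complement of these gradients.

Such a problem is called *regular*. Write $m=|A|$, $d=n-m$ and $c_A=(c_j)_{j\in A}$. A local minimizer satisfying the three conditions is covered by taking for $X$ a small ball around it.

Let $\bar P$ be a regular problem with solution $\bar x$ and $L$-Lipschitz Hessians. The *class* $\mathcal N(\bar P,L,\vartheta)$ consists of the problems with the same index set $J$ and $L$-Lipschitz Hessians whose functions are within $\vartheta$ of those of $\bar P$ in the norm of $C^2(X)$. It is compact in that norm by the Arzelà–Ascoli theorem. The following stability property is standard [7].

**Lemma 2.1.** *For small $\vartheta$, every problem in $\mathcal N(\bar P,L,\vartheta)$ is regular and has the same active set as $\bar P$. Solutions and multipliers converge uniformly to those of $\bar P$ as $\vartheta\to0$.*

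*Proof.* By linear independence, the perturbed problems have feasible points tending to $\bar x$. By compactness of $X$ and uniqueness of $\bar x$, their global minimizers tend to $\bar x$. These satisfy the KKT conditions, with multipliers tending to those of $\bar P$. The multipliers indexed by $A$ are thus positive, and the active set is $A$.

The system $\nabla\mathcal L=0$, $c_A=0$ of $\bar P$ has a nonsingular Jacobian at its solution. A $C^1$-small perturbation of it has at most one zero in a fixed neighborhood, which gives uniqueness. The other conditions follow by continuity. ∎

### 2.3 A toy example

Let $f(x)=x_1+sx_2$ on $\mathbb R^2$, with $s\in[0,1)$ unknown. Evaluate the nine points $(j\sigma,0)$, $j=1,\ldots,9$, where $\sigma>0$ is small. They form a ruler.

Suppose that $\hat s$ consists of the first $i-1$ decimal digits of $s$. The value at the point $10^i\sigma(-\hat s,1)$ is $10^i\sigma(s-\hat s)\in[0,10\sigma)$, so its rank on the ruler is the $i$-th digit. Each new point is placed ten times farther along the estimated level line, and the same ruler serves for all digits. In base $M$, this yields $q\log M$ bits from $M-1+q$ evaluations. Letting $M$ grow with $q$ gives a superlinear rate.

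Normals to level curves are therefore cheap. Now take two constraints $c_j(x)=x_j-z_j$, $j=1,2$. Where both are violated, the level curves of $h$ are circular arcs centered at the corner $z$, and two normals locate it. With a single linear constraint, the level curves are parallel lines, and their normals do not reveal where the boundary is. This explains the special role of $m=1$.

## 3 Adaptive direct search with a rank-based search step

### 3.1 Measuring slopes with a ruler

Let $\varphi$ have an $L$-Lipschitz gradient on the closed ball $\mathbb B(y,R)$. Let $u,v_1,\ldots,v_\nu$ be unit vectors. Suppose that $a=\nabla\varphi(y)^\top u\ge\gamma>0$ and that the *slopes* $\nabla\varphi(y)^\top v_i/a$ lie in $[-S,S]$, where $S\ge1$.

> **Algorithm 1: Ruler, with integer parameters $M\ge2$ and $q\ge1$.**
>
> **Step 0. Ticks.** Set $\sigma=\min\{R/(3M^q),\ \gamma/(18LM^{2q})\}$. Evaluate $y+j\sigma u$ for the integers $|j|\le M-1$.
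>
> **Step 1. Digits.** For each $v\in\{v_1,\ldots,v_\nu\}$, set $\hat s\gets0$ and $w\gets S$, and repeat $q$ times:
> 1. Evaluate $y'=y+(M\sigma/w)(v-\hat su)$.
> 2. Let $j$ be the largest tick index with $\varphi(y+j\sigma u)\le\varphi(y')$, or $j=-M$ if there is none.
> 3. Set $\hat s\gets\hat s+(j+\frac12)w/M$, and then $w\gets w/M$.

**Lemma 3.1.** *Algorithm 1 uses $2M-1+\nu q$ evaluations, all in $\mathbb B(y,R)$, and returns each slope with error at most $SM^{-q}$.*

*Proof.* Let $s$ be the slope along $v$. It suffices to show that the inequality $|s-\hat s|\le w$ is preserved. When it holds, $|\hat s|\le2S$. Since $w\ge SM^{1-q}$ at each evaluation, $\|y'-y\|\le3M^q\sigma\le R$. The ticks satisfy the same bound.

At all these points, the function $(\varphi-\varphi(y))/(a\sigma)$ differs from its linearization at $y$ by at most

$$\frac{L(3M^q\sigma)^2}{2\gamma\sigma}\le\frac14 .$$

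The linearization equals $j$ at tick $j$, and equals $\zeta=M(s-\hat s)/w\in[-M,M]$ at $y'$. For the selected $j$, the comparisons with ticks $j$ and $j+1$ give $j-\frac12\le\zeta\le j+\frac32$. If one of these ticks does not exist, the corresponding inequality follows from $|\zeta|\le M$. Hence $|\zeta-j-\frac12|\le1$, and the new error is at most $w/M$. ∎

For instance, with $S=1$, $M=64$ and $q=5$, a set of 99 slopes is measured to 30 bits in 622 evaluations. One bit per evaluation would take 2970.

To measure slopes *to $\beta$ bits*, that is, with error at most $2^{-\beta}$, take $M=\max\{2,\lceil\beta/\log^2\beta\rceil\}$ and $q=\lceil(\beta+\log S)/\log M\rceil$. For fixed $S$ and $\nu$, the cost is

$$(\nu+o(1))\,\psi(\beta).\tag{2}$$

This cost does not depend on $R$, $\gamma$ or $L$, which only affect the spacing of the ticks.

### 3.2 Locating a minimizer from inside a cone

The next procedure locates a nondegenerate minimizer $z\in\mathbb R^\ell$, $\ell\ge2$, of a function $\varphi$ whose values can be compared only in the truncated cone

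$$K=\{z+w:\ \|w\|\le R,\ \|(w_2,\ldots,w_\ell)\|<2\kappa w_1\},\qquad 0<\kappa\le1.$$

Write $u_1=e_1$ and $u_j=e_1+\kappa e_j$ for $2\le j\le\ell$. Let $s(y)=\nabla\varphi(y)/\partial_1\varphi(y)$. Its components $s_i(y)$ are slopes with $u=e_1$.

As in the methods studied in [5], one matrix estimate is reused for many steps. Each step then measures only $\ell$ numbers, which is what yields the optimal constant.

> **Algorithm 2: Triangulation, with constants $\omega$, $C_0$ and $b_0$.**
>
> **Step 0. Initialization.** Take an initial estimate $x$ and set $b\gets b_0$.
>
> **Step 1. Calibration.** Set $\beta\gets\lceil b/\log b\rceil$, $b^+\gets2b$ and $\rho\gets2^{-b/2}$. For $j=1,\ldots,\ell$, measure $s(x+\rho u_j)$ to $\beta$ bits, and call the result $\hat v_j$. Define the matrix $\hat H$ by $\hat Hu_j=(u_j^\top\hat v_1)\hat v_j$.
>
> **Step 2. Intersection.** Set $\rho\gets2^{-b}/\omega$, $y_1\gets x+\rho u_2$ and $y_2=\cdots=y_\ell\gets x+\rho u_1$. With two rulers, measure to $\beta$ bits the $\ell$ slopes that appear in
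> $$a_1=e_2-s_2(y_1)e_1,\qquad a_i=e_i-s_i(y_i)e_1\quad(2\le i\le\ell),$$
> and call the resulting vectors $\hat a_i$. Solve the linear system $\hat a_i^\top\hat H(y_i-x^+)=0$, $1\le i\le\ell$. Set $x\gets x^+$ and $b\gets b+\beta-C_0$.
>
> **Step 3. Update.** Go to Step 2 if $b<b^+$, and to Step 1 otherwise.

**Lemma 3.2.** *There are constants $\omega$, $C_0$ and $b_0$, depending only on $\ell,\kappa,L,R$, with the following property. Let $\varphi$ have an $L$-Lipschitz Hessian on $\mathbb B(z,R)$, with $\nabla\varphi(z)=0$ and $\|\nabla^2\varphi(z)-I\|\le\omega$. Started within $2^{-b_0}$ of $z$, Algorithm 2 evaluates only points of $K$ and maintains $\|x-z\|\le2^{-b}$. It reaches $b\ge B$ within $(\ell+o(1))\psi(B)$ evaluations, uniformly in $\varphi$.*

*Proof.* Put $H=\nabla^2\varphi(z)$, $H_0=H/H_{11}$ and $r=2^{-b}$. Assume inductively that $\|x-z\|\le r$. The constants are chosen in the order $\omega\le\kappa/20$, then $C_0$, then $b_0$.

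*The rulers apply.* For large $b_0$, both values of $\rho$ satisfy $r\le\omega\rho$ and $\rho\le\min\{\omega/L,R/2\}$. Let $y=x+\rho u_j$. A point of $\mathbb B(y,\kappa\rho/4)$ has the form $z+w$ with $\|w-\rho u_j\|\le0.3\kappa\rho$. Then

$$w_1\ge0.7\rho,\qquad\|(w_2,\ldots,w_\ell)\|\le1.3\kappa\rho,\qquad\|w\|\le2\rho.$$

This ball therefore lies in $K$, and $\|\nabla^2\varphi\|\le2$ on it. Moreover,

$$\|\nabla\varphi(y)-H(y-z)\|\le2L\rho^2,\qquad\|\nabla\varphi(y)-\rho u_j\|\le5\omega\rho.\tag{3}$$

Lemma 3.1 thus applies on this ball, with $\gamma=\rho/2$ and $S=2$.

*Calibration.* Let $v_j=Hu_j/(e_1^\top Hu_j)$. Since $H$ is symmetric, $e_1^\top Hu_j=H_{11}u_j^\top v_1$, so that

$$H_0u_j=(u_j^\top v_1)v_j.$$

With $\rho=\sqrt r$, the first inequality in (3) gives $\nabla\varphi(x+\rho u_j)=\rho(Hu_j+O(\sqrt r))$. Since $\beta\le b/2$ for large $b_0$, it follows that $\hat v_j=v_j+O(2^{-\beta})$. The vectors $u_j$ form a basis, so $\hat H=H_0+O(2^{-\beta})$.

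*Intersection.* By (3), the matrix with rows $a_i^\top H_0$ is within $O(\omega)$ of the invertible matrix with rows $e_2-\kappa e_1,e_2,\ldots,e_\ell$. The constant in this estimate depends only on $\ell$. For small $\omega$ and large $b_0$, the matrix with rows $\hat a_i^\top\hat H$ therefore has an inverse bounded in terms of $\ell$ and $\kappa$.

By construction $a_i^\top\nabla\varphi(y_i)=0$, so (3) gives $a_i^\top H_0(y_i-z)=O(\rho^2)$. Consequently,

$$\hat a_i^\top\hat H(x^+-z)=\hat a_i^\top\hat H(y_i-z)=O(\rho^2+\rho2^{-\beta})=O(r2^{-\beta}),$$

because $\rho=r/\omega$ and $r\le2^{-\beta}$. Hence $\|x^+-z\|\le2^{-(b+\beta-C_0)}$ for an integer $C_0$ that does not depend on $b_0$. Increase $b_0$ so that $\beta>2C_0$ always holds.

*Cost.* Consider the steps between a calibration at level $b$ and the next one. By (2), each intersection costs $(\ell+o(1))\beta/\log\beta$ evaluations and gains $\beta-C_0$ bits. The counter stays in $[b,3b]$, and $\log\beta\sim\log b$. The $i$-th bit therefore costs $(\ell+o(1))/\log i$ evaluations.

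The last step overshoots $B$ by $o(B)$ bits, so the intersections cost $(\ell+o(1))\psi(B)$ in total. A calibration at level $b$ costs $O(\psi(\beta))=o(\psi(b))$. These levels at least double, so the calibrations cost $o(\psi(B))$ in total. ∎

### 3.3 Local schemes

The next theorem assumes that the problem is known to a fixed finite accuracy. This knowledge is removed in Section 3.4.

**Theorem 3.3.** *Let $\bar P$ be regular, with $m$ active constraints and $L$-Lipschitz Hessians. For small $\vartheta$, there are a deterministic rank-based algorithm and a function $T$ such that $N_{\rm F}(B)\le T(B)$ on every problem in $\mathcal N(\bar P,L,\vartheta)$, and*

$$T(B)\le(1+o(1))\cdot\begin{cases}n\,\psi(B)&\text{if }m=0\text{ or }m=n,\\ 5n^3\,\psi(B)&\text{if }2\le m<n,\\ B&\text{if }m=1.\end{cases}\tag{4}$$

*Proof.* A fixed affine change of variables changes $B$ by $O(1)$ and does not affect (4). Take $\bar x=0$. All constants below are uniform over the class and remain valid when $\vartheta$ decreases. Each scheme starts at $0$. By Lemma 2.1, any required initial accuracy is obtained by reducing $\vartheta$ last.

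**Case $m=0$.** Choose coordinates in which the objective of $\bar P$ has Hessian $I$ at $0$. Apply Lemma 3.2 to $\varphi=f$, with $\ell=n$, $\kappa=1$ and a ball contained in $\Omega$. Evaluating each new estimate adds one evaluation per intersection, and (4) follows.

**Preparation for $m\ge2$.** Let $Q$ be an orthogonal $m\times m$ matrix whose first column has all entries equal to $1/\sqrt m$. Set $\kappa=1/(4\sqrt m)$. Choose coordinates $x=(\xi,\eta)\in\mathbb R^d\times\mathbb R^m$ in which the active constraints of $\bar P$ have Jacobian $[\,0\ \ Q\,]$ at $0$.

Fix $R$ and $\vartheta$ so small that the set $\{\|\xi\|\le R,\ \|\eta\|\le2R\}$ lies in $X$, and that on this set the inactive constraints are negative and $\|D_\eta c_A-Q\|\le\kappa/2$. By the implicit function theorem, the manifold $\{c_A=0\}$ is locally a graph $\eta=g(\xi)$. The map $g$ has a Lipschitz second derivative, and $\|g(\xi)\|=O(\|\xi\|+\vartheta)$.

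Fix a small $\xi$ and let $K\subset\mathbb R^m$ be the cone of Section 3.2 with apex $z=g(\xi)$. If $z+w\in K$, each entry of $Qw$ is at least $4\kappa w_1-2\kappa w_1\ge\kappa\|w\|$. Hence

$$c_j(\xi,z+w)\ge\kappa\|w\|/2>0\qquad\text{for all }j\in A.$$

On $K$, comparisons of $h(\xi,\cdot)$ are therefore comparisons of $\varphi=\frac12\|c_A(\xi,\cdot)\|^2$. This function has a Lipschitz Hessian, $\nabla\varphi(z)=0$ and $\nabla^2\varphi(z)=(D_\eta c_A)^\top D_\eta c_A$. For small $\xi$ and $\vartheta$, this matrix is within $\omega$ of $I$ and $\|z\|\le2^{-b_0}$. By Lemma 3.2,

$$g(\xi)\text{ can be found within }2^{-b}\text{ using }(m+o(1))\psi(b)\text{ evaluations.}\tag{5}$$

Every active constraint increases at rate at least $3\kappa$ along $(0,e_1)$. There is thus a constant $C$ such that $x-Cr(0,e_1)$ is feasible whenever $\|x-x^*\|\le r$ and $r$ is small. This shifted point is evaluated after each new estimate of $x^*$, at the cost of one evaluation and $O(1)$ bits.

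**Case $m=n$.** There is no variable $\xi$, and the apex is $x^*$. The bound (4) follows from (5).

**Case $2\le m<n$.** The objective gradient of $\bar P$ at $0$ is nonzero, because the multipliers are positive and the active gradients are independent. Fix a unit vector $u$ with $\nabla f^\top u\ge\gamma>0$ near $0$. Define

$$F(\xi)=f(\xi,g(\xi)),\qquad\Phi(\xi)=\frac{\nabla F(\xi)}{\nabla f^\top u}=\begin{bmatrix}I&Dg(\xi)^\top\end{bmatrix}\frac{\nabla f}{\nabla f^\top u},$$

where $\nabla f$ is taken at $(\xi,g(\xi))$. The map $\Phi$ has a Lipschitz Jacobian and vanishes at $\xi^*$. Its Jacobian there is a positive multiple of the reduced Hessian $\nabla^2F(\xi^*)$, and has a uniformly bounded inverse.

To obtain $\Phi(\xi)$ within $O(2^{-b})$, compute $g$ within $2^{-2b}$ at $\xi$ and at the $d$ points $\xi+2^{-b}e_i$. Forward differences give $Dg(\xi)$ within $O(2^{-b})$. Then measure to $b$ bits the $n$ slopes $\partial_if/\nabla f^\top u$ at the computed approximation of $(\xi,g(\xi))$. By (2) and (5), this costs $(2m(d+1)+n+o(1))\psi(b)$ evaluations.

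Suppose now that $\|\xi-\xi^*\|\le r=2^{-b}$. Compute $\Phi$ within $O(r^2)$ at $\xi$ and at the $d$ points $\xi+re_i$. This gives $D\Phi(\xi)$ within $O(r)$, so a Newton step yields $\xi^+=\xi^*+O(r^2)$. Computing $g(\xi^+)$ within $r^2$ gives $x^*$ within $O(r^2)$.

This step replaces $b$ by $2b-O(1)$, and costs $(\Gamma+o(1))\psi(b)$ evaluations, where

$$\Gamma=4m(d+1)^2+2n(d+1)+2m.$$

The steps started at levels below $B+O(1)$ cost at most $(2\Gamma+o(1))\psi(B)$ in total. Here $n\ge3$ and $m+(d+1)=n+1$, so

$$2\Gamma\le\tfrac{32}{27}(n+1)^3+4n^2\le5n^3.$$

**Case $m=1$.** Let $c$ be the active constraint. Choose coordinates $x=(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$ in which, for $\bar P$, $\nabla c(0)=e_n$ and $\nabla f(0)=-\lambda e_n$. Near $0$, define

$$\Theta=\frac{\nabla_\xi f}{\partial_\eta f}-\frac{\nabla_\xi c}{\partial_\eta c}.$$

This map has a Lipschitz Jacobian, and $\Theta(x^*)=0$. For $\bar P$, $D_\xi\Theta(0)=-\nabla^2_{\xi\xi}\mathcal L(0)/\lambda$. Hence $D_\xi\Theta$ has a uniformly bounded inverse near $0$. Work in a neighborhood where this holds, where the other constraints are negative, and where $\|\nabla c-e_n\|<1/7$.

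A stage begins with $x=(\xi,\eta)$ such that $\|x-x^*\|\le r=2^{-b}$. Put $y=x+4re_n$. A point of $\mathbb B(y,2r)$ has the form $x^*+w$ with $w_n\ge r$ and $\|w\|\le7r$, so $c>0$ there. On this ball, comparisons of $h=c^2$ are comparisons of $c$.

Use rulers for $c$, with $u=e_n$, and for $f$, with $u=-e_n$, to obtain $\Theta$ within $O(r^2)$ at $y$ and at the $n$ points $y+re_i$. This costs $O(\psi(b))$ evaluations. The affine interpolant $\hat\Theta$ of these values satisfies

$$\hat\Theta(x^*)=O(r^2),\qquad D\hat\Theta=D\Theta(x^*)+O(r).$$

Its zero set is a line $\pi(\cdot)$, parametrized by the last coordinate, with $\|\pi'\|\le C_1$ and $\pi(\eta^*)=x^*+O(r^2)$.

Reduce $\vartheta$ and the initial $r$ so that $C_1\|\nabla c-e_n\|\le1/2$ on the segment $\pi([\eta-2r,\eta+2r])$. Then $c\circ\pi$ has derivative at least $1/2$ on this interval. It has a unique zero there, at $\eta^*+O(r^2)$.

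Evaluate the feasible point $\pi(\eta-2r)$, and bisect the interval $b+2$ times using feasibility. After $i\le b+2$ bisections, the left endpoint gives a visited feasible point within $O(2^{-b-i})$ of $x^*$. The last one starts the next stage, at level $2b-O(1)$.

Each bisection thus gains one bit, apart from a loss of $O(1)$ bits per stage. There are $O(\log B)$ stages up to level $B$, and their rulers cost $O(\psi(B))$ in total. Hence $T(B)\le B+O(B/\log B)$. ∎

### 3.4 The search step and its convergence analysis

For each number of constraints and each integer $L$, the regular problems with $L$-Lipschitz Hessians form a separable metric space in the $C^2$ norm. By the Lindelöf property, countably many of the classes in Theorem 3.3 cover all regular problems on $X$. List them as $\mathcal N_1,\mathcal N_2,\ldots$, each small enough for Lemma 2.1 and each with its local scheme. Fix also a sequence $D$ that is dense in $X$.

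A problem is *consistent* if it produces the observed signs of Definition 1 at all visited points. The search below follows the principle of identification by enumeration [9].

> **Algorithm 3: Search step at iteration $k$ of ADS-PB.** The index $i$ is initially $1$ and is kept between iterations.
>
> **Step 1. Exploration.** Evaluate the next point of $D$.
>
> **Step 2. Refinement.** Repeat $k$ times: if $\mathcal N_i$ contains a consistent problem, evaluate the next point requested by its scheme; otherwise set $i\gets i+1$.

A scheme is continued only while its history is that of a problem in its class, so its next point is always defined.

**Theorem 3.4.** *ADS-PB, with the search of Algorithm 3 and the poll of Section 2.1, is a rank-based algorithm that depends only on $X$. On every problem satisfying Assumption 1, with $m$ active constraints, $N_{\rm F}(B)$ is at most the right-hand side of (4). The term $o(1)$ may depend on the problem.*

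*Proof.* The first claim holds by construction. Let $P$ be the problem being solved. A class containing $P$ is never abandoned, so the index $i$ is eventually constant. The final class $\mathcal N$ need not contain $P$.

For each large $k$, choose $P_k\in\mathcal N$ consistent at the end of iteration $k$. By compactness, a subsequence converges to a regular problem $P'\in\mathcal N$, with objective $f'$, feasible set $\Omega'$ and solution $x'$. Along this subsequence, the solutions of $P_k$ tend to $x'$ by Lemma 2.1.

*The solutions agree.* A point of $D$ that is feasible for $P$ is feasible for $P_k$ for all large $k$, and so lies in $\Omega'$. A point of $D$ that is strictly feasible for $P'$ is feasible for $P_k$ far along the subsequence, and so lies in $\Omega$. By density, the closure of the strictly feasible set of either problem is feasible for the other.

By linear independence, each feasible set coincides near its own solution with the closure of its strictly feasible points. Thus $x^*\in\Omega'$ and $x'\in\Omega$.

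Suppose that $x'\ne x^*$. Then $f(x^*)<f(x')$, and the same strict inequality holds for all points of $D$ close enough to $x^*$ and $x'$ respectively. Consistency and passage to the limit give $f'(x^*)\le f'(x')$. This contradicts the uniqueness of $x'$. Hence $x'=x^*$.

*The numbers of active constraints agree.* The inclusions above now show that $\Omega=\Omega'$ near $x^*$. The number of active constraints is the codimension of the largest subspace in the tangent cone at $x^*$. It is therefore the same for $P$ and $P'$.

*Cost.* Let $T$ be the function that Theorem 3.3 associates with $\mathcal N$, and fix $B$. For large $k$, the first $T(B)$ points of the final scheme are those it generates on $P_k$. One of them is feasible for $P_k$, hence for $P$, and lies within $2^{-B}$ of the solution of $P_k$. Since these points are finite in number, one of them is feasible for $P$ and within $2^{-B}$ of $x^*$.

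They are all generated within $O(\sqrt{T(B)})$ iterations. Each iteration uses at most $4n+1$ evaluations for exploration and polling, and the abandoned schemes use finitely many. Therefore $N_{\rm F}(B)\le T(B)+O(\sqrt{T(B)})$. ∎

**Corollary 3.5.** *In the setting of Theorem 3.4, let $z_t$ be a best feasible point among the first $t$ evaluated. Then*

$$\|z_t-x^*\|\le\begin{cases}t^{-(1-o(1))\,t/n}&\text{if }m=0\text{ or }m=n,\\ t^{-(1-o(1))\,t/(10n^3)}&\text{if }2\le m<n.\end{cases}$$

*In particular, $z_t$ converges R-superlinearly whenever $m\ne1$.*

*Proof.* A bound $N_{\rm F}(B)\le(C+o(1))\psi(B)$ provides, after $t$ evaluations, a visited feasible point within $\varepsilon=t^{-(1-o(1))t/C}$ of $x^*$.

Assumption 1 and compactness imply that $f(x)-f(x^*)$ is at least a positive multiple of $\|x-x^*\|^2$ on $\Omega$. Since $f$ is Lipschitz, $\|z_t-x^*\|=O(\sqrt\varepsilon)$.

If $m=0$, the gap $f(x)-f(x^*)$ is also $O(\|x-x^*\|^2)$. If $m=n$, it equals $\sum_{j\in A}\lambda_j|c_j(x)|+O(\|x-x^*\|^2)$ on $\Omega$, and so is comparable to $\|x-x^*\|$ near $x^*$. In both cases $\|z_t-x^*\|=O(\varepsilon)$. ∎

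## 4 Lower bounds

An algorithm may guess the solution of one fixed problem, so lower bounds must concern families. Fix any regular problem, and translate it so that its solution is $0$. Define perturbed problems $P_\theta$, $\theta\in\mathbb R^n$, as follows.

- If $m=0$, replace $f$ by $f-\theta^\top x$ and keep the constraints.
- If $m\ge1$, use coordinates $(\xi,\eta)\in\mathbb R^d\times\mathbb R^m$ with $Dc_A(0)=[\,0\ \ I\,]$, and write $\theta=(\theta',\theta'')$ accordingly. Replace $c_A$ by $c_A-\theta''-(\theta'^\top\xi)e_1$. Keep $f$ and the inactive constraints.

For small $\theta$, the problem $P_\theta$ is regular with $m$ active constraints. Its solution $x^*(\theta)$ is continuously differentiable, by the implicit function theorem applied to the KKT system. The derivative at $0$ maps $\theta$ to a vector $\dot x$ satisfying $\nabla^2f(0)\dot x=\theta$ if $m=0$, and otherwise

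$$\dot\eta=\theta'',\qquad\nabla^2_{\xi\xi}\mathcal L\,\dot\xi+\nabla^2_{\xi\eta}\mathcal L\,\dot\eta=\lambda_1\theta',$$

where $\lambda_1>0$ is the multiplier of the first active constraint. This derivative is injective. There is therefore an open cube $U$ around $0$ on which $\theta\mapsto x^*(\theta)$ has a Lipschitz inverse.

The next lemma is a form of the counting argument of [8, 14].

**Lemma 4.1.** *Let $V\subset\mathbb R^p$ be open, let $\chi:V\to\mathbb R^n$ be continuous and injective with a Lipschitz inverse, and let $Y_1,Y_2,\ldots\subset\mathbb R^n$ be finite nonempty sets. For almost every $\theta\in V$, the point $\chi(\theta)$ belongs to no $Y_t$, and*

$$\operatorname{dist}(\chi(\theta),Y_t)\ge(t^2|Y_t|)^{-1/p}\qquad\text{for all large }t.$$

*Proof.* The preimage of a ball of radius $\varepsilon$ has diameter $O(\varepsilon)$, hence measure $O(\varepsilon^p)$. The inequality thus fails at index $t$ on a set of measure $O(t^{-2})$, and the Borel–Cantelli lemma applies. The preimage of $\bigcup_tY_t$ is countable. ∎

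A MADS instance has *standard mesh updates* if, as in [3, 4], each trial point of iteration $k$ lies in $x+\delta^kG\mathbb Z^n$ for a previously visited $x$, and $\delta^{k+1}=\tau^{w_k}\delta^k$. Here $G$ is a fixed nonsingular matrix, $\tau>0$ is rational, and the integers $w_k$ satisfy $|w_k|\le W$ for a fixed integer $W$.

**Theorem 4.2.** *Fix a problem satisfying Assumption 1, and an algorithm that may know the family $(P_\theta)$ but not $\theta$. For almost every $\theta\in U$, the following hold with probability one on $P_\theta$ as $B\to\infty$.*

1. *If the algorithm is rank-based, then $N(B)\ge(n-o(1))B/\log B$.*
2. *If it is rank-based, $m=1$, and the inactive constraints hold throughout $X$, then $N(B)\ge(1-o(1))B$.*
3. *If it is an extreme barrier algorithm and $m\ge1$, then $N(B)\ge(n-o(1))B$.*
4. *If it is a MADS instance with one starting point and standard mesh updates, it needs $\Omega(B)$ iterations to come within $2^{-B}$ of the solution. This holds for any search step and any handling of constraints, even with access to numerical values.*

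*Proof.* By Fubini's theorem, the random seed may be fixed. Let $Y_t$ be the set of values taken by the $t$-th evaluated point as $\theta$ varies. When these sets are finite, Lemma 4.1 shows that for almost every $\theta$, $N=N(B)$ tends to infinity and

$$pB\le\log|Y_N|+2\log N\tag{6}$$

for all large $B$ with $N(B)<\infty$. If $N(B)=\infty$, there is nothing to prove.

1. Only one of $f$ and $h$ depends on $\theta$. The signs involving the other are determined by the visited points. At the $i$-th evaluation, the new value of the unknown function has at most $2i+1$ positions relative to its earlier values and to zero. Hence $|Y_t|\le(2t)^t$. With $p=n$, inequality (6) gives $nB\le(1+o(1))N\log N$, which implies the claim.

2. Fix $\theta'$ and vary only the scalar $\theta''$. Then $h=\max(0,c-\theta'')^2$ for a fixed function $c$. Two infeasible points are ranked by $h$ as they are by $c$, independently of $\theta''$. All signs in Definition 1 are thus determined by the visited points and their feasibility, so $|Y_t|\le2^t$. Apply (6) with $p=1$, and then Fubini's theorem in $\theta'$.

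3. The objective does not depend on $\theta$, and each evaluation has two possible outcomes. Hence $|Y_t|\le2^t$. Apply (6) with $p=n$.

4. Write $\tau=a/a'$ with positive integers $a$ and $a'$. By induction, all trial points up to iteration $k$ belong to
$$x^0+\delta^0(aa')^{-Wk}G\mathbb Z^n.$$
The intersection $Y_k$ of this set with $X$ has $2^{O(k)}$ elements. Apply (6) with $p=n$, counting iterations instead of evaluations. ∎

Together with Theorem 3.4, this establishes the table of Section 1.2.

## 5 Discussion

On smooth nondegenerate problems with $n\ge2$ and exact comparisons, reliance on ranks does not confine direct search to linear convergence. At interior solutions and at vertices, the best error attainable after $t$ evaluations, in the almost-everywhere sense of Section 4, is $t^{-(1+o(1))t/n}$. Almost all of the information that a ranking of $t$ points can carry is then converted into digits of the solution. The construction relies on both features of ADS-PB. Rulers need points placed off the mesh, and corners are located through the level sets of $h$ in the infeasible region.

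The results have several limitations. They are asymptotic, and no computational experiments are reported. The tick spacing scales as the square of the accuracy sought for the slopes, so noise and rounding limit the number of digits a ruler can deliver. The local schemes use only elementary linear algebra but need a coarse model of the problem. Algorithm 3 removes that need through a consistency test for which no effective implementation is claimed. When numerical values are available and smooth, Newton-type searches are faster than any rank-based method.

Two questions remain open. For $2\le m<n$, the optimal constant is only shown to lie between $n$ and $5n^3$. For $m=1$, it is not settled whether other constraints, violated elsewhere in $X$, can be exploited to obtain more than one bit per evaluation.
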